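# An Alternative Proof of the Convergence Rate for the Rényi Gaussian Process Objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Yue and Al Kontar that bounds the Rényi divergence between a sparse Gaussian process ($\mathcal{GP}$) posterior and the exact one. Both parts of the theorem are obtained with their original constants. One second-moment inequality replaces the separate arguments for arbitrary outputs and for outputs drawn from the prior. Counting the squared minors of a feature matrix, first by rows and then by columns, leads directly from the sampling rule to the eigenvalues of the kernel operator. The proof uses neither an upper bound on the marginal likelihood nor the spectrum of the kernel matrix.

*Keywords:* Gaussian process, Rényi divergence, Nyström approximation, volume sampling

## 1 Introduction

A sparse $\mathcal{GP}$ summarizes $N$ observations through the values of the latent function at $M$ inducing points. Titsias [2009] fitted this summary by minimizing the Kullback–Leibler (KL) divergence to the exact posterior. Burt et al. [2019] bounded the resulting error when the inducing points come from a determinantal point process (DPP). Yue and Al Kontar [2021] replaced the KL divergence by the Rényi divergence of order $\alpha\in[0,1)$, and their main theorem is the corresponding bound.

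This paper gives a simpler proof of that theorem. Let $t$ be the trace of the Nyström residual, $\Sigma$ the prior covariance of the outputs $Y$, and $\sigma^2$ the noise variance. Let $k(x,x')=\sum_m\psi_m(x)\psi_m(x')$ be the Mercer expansion of the kernel. The proof rests on two inequalities. For any outputs with $\mathbb E[YY^T]\preceq\rho\Sigma$,

$$\mathbb E_Y D_\alpha[q^*\|p]\le\frac{\alpha N}{2(1-\alpha)}\log\Big(1+\frac{(1-\alpha)t}{N\sigma^2}\Big)+\rho\,\frac{\alpha t}{2\sigma^2},$$

and for inducing points $Z$ drawn by determinantal sampling,

$$\mathbb E_Z\,t\le(M+1)\sum_{m>M}\sum_{i=1}^N\psi_m(x_i)^2 .$$

The two parts of the theorem correspond to $\rho=\|Y\|^2/\sigma^2$ and $\rho=1$.

### 1.1 Organization

Sec. 2 reviews earlier proofs and Sec. 3 fixes the setting. Sec. 4 states the two lemmas and the theorem. Sec. 5 compares the argument with the existing one, and Sec. 6 concludes. Complete proofs, including a derivation of the closed-form divergence, are in the appendix.

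## 2 Related Work

The existing proof draws on several lines of work. **First**, the overall plan is due to Burt et al. [2019, 2020]: bound the divergence in terms of $t$, bound $\mathbb Et$, allow for approximate sampling by total variation, and apply Markov's inequality. We keep this plan. They treat arbitrary outputs through the marginal likelihood bound of Titsias [2014], and prior outputs through a separate Gaussian KL calculation. **Second**, Rényi variational inference was developed by Li and Turner [2016]. Yue and Al Kontar [2021] found its closed form for $\mathcal{GP}$ regression and adapted both arguments of Burt et al., controlling a new determinant term by the arithmetic–geometric mean inequality. We rederive their closed form and reuse that step. **Third**, the bound on $\mathbb E_Zt$ by the eigenvalues of the kernel matrix is due to Deshpande et al. [2006] and, in Nyström form, Belabbas and Wolfe [2009]. Guruswami and Sinop [2012] extended it. These proofs pass through symmetric polynomials of the eigenvalues. Our count by rows is their common first step. **Fourth**, a further result is needed to pass from matrix eigenvalues to operator eigenvalues [Shawe-Taylor et al., 2005, Burt et al., 2019]. **Lastly**, related techniques have been used for other sampling laws. Belhadji et al. [2020] expand determinants in the Mercer basis for continuous volume sampling, where that basis is exactly orthogonal. Cortinovis and Kressner [2024] and Epperly [2025] obtain the factor $M+1$ relative to any given subspace, by sampling from a DPP built from that subspace.

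## 3 Notation and Brief Review

**The kernel.** The inputs $X=(x_1,\dots,x_N)$ have distribution $p(x)$, and $k(x,x)\le v_0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the integral operator of $k$ under $p(x)$. We write Mercer's expansion as

$$k(x,x')=\sum_{m\ge1}\psi_m(x)\psi_m(x'),\qquad\int\psi_m(x)^2p(x)\,dx=\lambda_m,\tag{1}$$

for all $x,x'$ in a set of probability one. It holds for every bounded measurable kernel with a separable reproducing kernel Hilbert space, and so for every bounded continuous kernel on a subset of $\mathbb R^D$ [Steinwart and Scovel, 2012]. The earlier proofs rely on the same regularity when they introduce the $\lambda_m$.

**The model.** The prior is $f\sim\mathcal N(0,K)$ with $K_{ij}=k(x_i,x_j)$, and the likelihood is $Y|f\sim\mathcal N(f,\sigma^2I)$. For a set $Z$ of $M$ indices, put $U=f_Z$ and

$$Q=K_{\cdot Z}K_{ZZ}^{-1}K_{Z\cdot},\qquad R=K-Q,\qquad t=\operatorname{Tr}R,\qquad\Sigma=K+\sigma^2I.$$

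A pseudoinverse is used if $K_{ZZ}$ is singular. Under the prior, $\mu=\mathbb E[f|U]$ is $\mathcal N(0,Q)$, while $f-\mu$ is $\mathcal N(0,R)$ and independent of $U$. In particular, $0\le t\le Nv_0$.

**The divergence.** For $\alpha\in[0,1)$ and $\beta=1-\alpha$, the Rényi divergence is

$$D_\alpha[q\|p]=-\frac1\beta\log\int q^\alpha p^\beta\ \ge0 .$$

Here $p$ is the exact posterior, and $q^*$ minimizes $D_\alpha[q\|p]$ over distributions of the form $p(f|U)q(U)$. Thus $D_\alpha[q^*\|p]$ is the gap $\log p(Y)-\mathcal L_\alpha(q^*)$ left by the $\alpha$-ELBO. Yue and Al Kontar write both $D_\alpha[q\|p]$ and $D_\alpha[p\|q]$ for this one quantity (see their Eq. (2) and the first line of the proof of their Lemma 2).

**The sampling rule.** The $k$-DPP with $k=M$ is the law $\pi(Z)\propto\det K_{ZZ}$ on sets of size $M$. Its definition presupposes $\operatorname{rank}K\ge M$. An $\epsilon$ $k$-DPP is a law $\nu$ within total variation distance $\epsilon$ of $\pi$, so that $\sum_Z|\nu(Z)-\pi(Z)|\le2\epsilon$.

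Finally, set

$$C=N\sum_{m>M}\lambda_m,\qquad T=(M+1)C+2Nv_0\epsilon,\qquad\Lambda(s)=\frac{\alpha N}{2\beta}\log\Big(1+\frac{\beta s}{N\sigma^2}\Big).$$

The function $\Lambda$ is nondecreasing and concave on $[0,\infty)$, with $\Lambda(0)=0$.

## 4 An Alternative Proof

### 4.1 A Second-moment Upper Bound

The divergence is a constant plus a nonnegative quadratic form in $Y$, so only the second moment of the outputs matters (Appendix A).

**Lemma 1.** *Fix $X$ and $Z$. Let $Y$ be a random vector, possibly constant, with $\mathbb E[YY^T]\preceq\rho\Sigma$. Then*

$$\mathbb E_YD_\alpha[q^*\|p]\le\Lambda(t)+\rho\,\frac{\alpha t}{2\sigma^2}.$$

### 4.2 Counting by Rows and by Columns

The rows of the matrix $[\psi_m(x_i)]$ correspond to data points and its columns to eigenfunctions. Sets of $j$ rows span the same total squared volume as sets of $j$ columns. Taking $j=M+1$, the rows give $\mathbb E_Zt$. The columns give the spectral tail, because any $M+1$ columns include one with index above $M$ (Appendix B).

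**Lemma 2.** *If each $x_i$ has distribution $p(x)$ and, given $X$, the set $Z$ follows an $\epsilon$ $k$-DPP with $k=M$, then $\mathbb E\,t\le T$.*

### 4.3 Rate of Convergence

Markov's inequality now gives the main theorem (Appendix C).

**Theorem 1** (Yue and Al Kontar [2021, Theorem 1]). *Let $x_1,\dots,x_N$ be independent draws from $p(x)$, and let $k(x,x)\le v_0$. Select $M$ inducing points among them by an $\epsilon$ $k$-DPP with $k=M$. Fix $\alpha\in[0,1)$ and $\delta\in(0,1)$, and recall that $T=(M+1)C+2Nv_0\epsilon$.*

*(a) With probability at least $1-\delta$, simultaneously for all $Y\in\mathbb R^N$,*

$$D_\alpha[q^*\|p]\le\frac{\alpha}{2\delta(1-\alpha)}\log\Big[1+\frac{1-\alpha}{\sigma^2}\frac TN\Big]^N+\frac{\alpha T}{2\delta\sigma^2}\frac{\|Y\|^2}{\sigma^2}.$$

*(b) If $Y$ is drawn from the prior model, that is, $Y|X,Z\sim\mathcal N(0,\Sigma)$, then with probability at least $1-\delta$,*

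$$D_\alpha[q^*\|p]\le\frac{\alpha}{2\delta(1-\alpha)}\log\Big[1+\frac{1-\alpha}{\sigma^2}\frac TN\Big]^N+\frac{\alpha T}{2\delta\sigma^2}.$$

### 4.4 Consequences

The constants are unchanged, so any rate deduced from the theorem for smooth or non-smooth kernels carries over. The event in (a) does not involve $Y$, so the outputs may depend on $X$ and $Z$ in any way. The proof never uses independence of the inputs or orthogonality of the $\psi_m$. It therefore applies to any feature expansion of $k$, with $\lambda_m$ replaced by $\mathbb E\psi_m(x)^2$.

## 5 Why use this Proof

Table 1 lists the steps that differ from the proofs of Yue and Al Kontar and of Burt et al., including the results those proofs cite.

Table 1: Steps that are removed or replaced.

| Step | Existing proofs | This proof |
|---|---|---|
| Arbitrary $Y$ | Prove an upper bound on $\log p(Y)$, refine it with the top eigenvalue of $R$, and diagonalize its gap to the ELBO | $YY^T\preceq(\lVert Y\rVert^2/\sigma^2)\Sigma$ |
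| Prior $Y$ | A separate lemma based on the Gaussian KL formula | $\mathbb E[YY^T]=\Sigma$ |
| Sums of principal minors | Identify them with symmetric polynomials of the eigenvalues of $K$, then bound a ratio of these | Apply Cauchy–Binet and delete one column |
| From $K$ to the operator | Prove or cite the optimality of spectral truncation, then compare with the Mercer truncation | Not needed |

Two observations account for these savings. The first is that the trace estimate (5), previously used only for prior outputs, settles arbitrary outputs as well. The second concerns the column count (9). For orthogonal columns it is the symmetric polynomial inequality of Deshpande et al. [2006]. But orthogonality is unnecessary, since the height of a parallelepiped is at most the length of the corresponding edge. We can therefore stay in the Mercer basis, whereas the existing proofs move to the eigenbasis of $K$ and need another theorem to return. To our knowledge, neither observation has been used for this theorem or its KL counterpart.

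## 6 Conclusion

Both parts of the Rényi $\mathcal{GP}$ convergence theorem follow from one trace estimate and one double count. The theorem itself belongs to Yue and Al Kontar. The contribution here is a proof with fewer ingredients, which uses only textbook linear algebra and probability once the expansion (1) is given.

# Appendix

## A Proof of Lemma 1

### A.1 The Divergence in Closed Form

Hold $Y$ fixed, and let $\mathbb E_0$ denote expectation over the prior of $f$. For $A\succ0$ write $g_A(y)=\exp(-\frac12y^TA^{-1}y)$, and define

$$\ell=g_{\sigma^2I}(Y-f),\qquad h=\mathbb E_0[\ell^\beta\,|\,U]^{1/\beta}.$$

Relative to the prior, the posterior has density $\ell/\mathbb E_0\ell$, and a candidate $q$ has a density $w$ that depends only on $U$. Conditioning on $U$ gives

$$D_\alpha[q\|p]=\log\mathbb E_0\ell-\frac1\beta\log\mathbb E_0[w^\alpha h^\beta].$$

By Hölder's inequality, $\mathbb E_0[w^\alpha h^\beta]\le(\mathbb E_0h)^\beta$, with equality at $w=h/\mathbb E_0h$. Hence $D_\alpha[q^*\|p]=\log(\mathbb E_0\ell/\mathbb E_0h)$.

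Since covariances add when Gaussians are convolved,

$$\mathbb E\,g_A(y-\xi)=\Big(\frac{\det A}{\det(A+B)}\Big)^{1/2}g_{A+B}(y)\qquad\text{for }\xi\sim\mathcal N(0,B).\tag{2}$$

Put $\Delta=\det(I+\beta R/\sigma^2)$ and $\Xi=\sigma^2I+\beta R+Q=\Sigma-\alpha R$. Using $(g_A)^s=g_{A/s}$, apply (2) with $\xi=f-\mu$, $\xi=\mu$ and $\xi=f$ in turn:

$$h=\frac{g_{\sigma^2I+\beta R}(Y-\mu)}{\Delta^{1/(2\beta)}},\qquad\mathbb E_0h=\frac{\sigma^Ng_\Xi(Y)}{\Delta^{\alpha/(2\beta)}\sqrt{\det\Xi}},\qquad\mathbb E_0\ell=\frac{\sigma^Ng_\Sigma(Y)}{\sqrt{\det\Sigma}}.$$

With $W=\Xi^{-1}-\Sigma^{-1}$, it follows that

$$D_\alpha[q^*\|p]=\frac\alpha{2\beta}\log\Delta+\frac12\log\frac{\det\Xi}{\det\Sigma}+\frac12Y^TWY.\tag{3}$$

### A.2 The Upper Bound

The arithmetic–geometric mean inequality gives $\Delta\le(1+\beta t/(N\sigma^2))^N$, so the first term of (3) is at most $\Lambda(t)$.

We have $\sigma^2I\preceq\Xi\preceq\Sigma$, and hence $\Xi^{-1/2}\Sigma\,\Xi^{-1/2}\succeq I$. Taking determinants shows that the second term is nonpositive. Taking inverses shows that $W\succeq0$.

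A product of two positive semidefinite matrices has nonnegative trace. Therefore

$$\mathbb E_Y[Y^TWY]=\operatorname{Tr}\big(W\,\mathbb E[YY^T]\big)\le\rho\operatorname{Tr}(W\Sigma),\tag{4}$$

and, since $W\Sigma=\Xi^{-1}(\Sigma-\Xi)=\alpha\,\Xi^{-1}R$ and $\Xi^{-1}\preceq\sigma^{-2}I$,

$$\operatorname{Tr}(W\Sigma)\le\alpha t/\sigma^2.\tag{5}$$

So the third term has mean at most $\rho\alpha t/(2\sigma^2)$. ∎

## B Proof of Lemma 2

Fix $X$. Let $F$ be the matrix with entries $F_{im}=\psi_m(x_i)$, rows $r_1,\dots,r_N$ and columns $c_1,c_2,\dots$. By (1), almost surely the rows are square summable and $K=FF^T$.

For a finite family $a$ of vectors, let $G(a)$ be its Gram determinant, that is, its squared volume. Volume is base times height:

$$G(a,b)=G(a)\operatorname{dist}(b,\operatorname{span}a)^2\le G(a)\,\|b\|^2.\tag{6}$$

The Cauchy–Binet formula, applied to rows and to columns, gives

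$$V_j:=\sum_{|S|=j}G(r_S)=\sum_{|S|=|J|=j}(\det F_{SJ})^2=\sum_{|J|=j}G(c_J).\tag{7}$$

For infinitely many columns, apply the formula to the first $n$ and let $n\to\infty$. The left sum has finitely many terms, each convergent, and the other two sums have nonnegative terms. In this notation, $\pi(Z)=G(r_Z)/V_M$.

**Rows.** We have $Q=FPF^T$, where $P$ is the orthogonal projection onto $\operatorname{span}r_Z$. Thus $t=\sum_{i\notin Z}\operatorname{dist}(r_i,\operatorname{span}r_Z)^2$. By (6),

$$V_M\,\mathbb E_\pi t=\sum_{|Z|=M}\sum_{i\notin Z}G(r_{Z\cup\{i\}})=(M+1)V_{M+1},\tag{8}$$

because each set of size $M+1$ appears $M+1$ times.

**Columns.** A set of $M+1$ positive integers consists of its largest element $m$, which exceeds $M$, and a set $J$ of size $M$. By (6) and (7),

$$V_{M+1}\le\sum_{|J|=M}\sum_{m>M}G(c_J)\|c_m\|^2=V_M\sum_{m>M}\|c_m\|^2.\tag{9}$$

Together, (8) and (9) give $\mathbb E_\pi t\le(M+1)\sum_{m>M}\|c_m\|^2$. Since $0\le t\le Nv_0$, replacing $\pi$ by $\nu$ adds at most $2Nv_0\epsilon$. Finally, average over $X$ and use $\mathbb E\|c_m\|^2=N\lambda_m$ to obtain $\mathbb Et\le T$. ∎

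## C Proof of Theorem 1

**(a)** By Lemma 2 and Markov's inequality, $t\le T/\delta$ with probability at least $1-\delta$. Every fixed $Y$ satisfies

$$YY^T\preceq\|Y\|^2I\preceq\frac{\|Y\|^2}{\sigma^2}\,\Sigma .$$

On that event, Lemma 1 therefore gives, for all $Y$,

$$D_\alpha[q^*\|p]\le\Lambda(T/\delta)+\frac{\alpha T}{2\delta\sigma^2}\frac{\|Y\|^2}{\sigma^2}.$$

Concavity and $\Lambda(0)=0$ imply $\Lambda(T/\delta)\le\Lambda(T)/\delta$, which yields the stated bound.

**(b)** Given $X$ and $Z$, Lemma 1 applies with $\rho=1$. By Jensen's inequality and Lemma 2,

$$\mathbb E\,D_\alpha[q^*\|p]\le\mathbb E\Big[\Lambda(t)+\frac{\alpha t}{2\sigma^2}\Big]\le\Lambda(T)+\frac{\alpha T}{2\sigma^2}.$$

The divergence is nonnegative, so Markov's inequality yields the stated bound. ∎
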